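# On the Lagrangian Form of Necessary Conditions for Nonlipschitz Optimization Problems: A Martingale Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fuzzy multiplier rule of Ngai and Théra subdifferentiates each function of a problem at its own point. For finitely many continuous constraints on an Asplund space, we determine exactly when it can be replaced by a rule for the whole Lagrangian at one point, with objective multiplier 1 and a weak\* small error. This is possible for all lower semicontinuous objectives and all right-hand sides if and only if every finite-dimensional random Lipschitz curve that respects the constraints in the (super)martingale sense respects them almost surely. Continuous semialgebraic constraints meet the criterion, as do arbitrary continuous functions of a real Lipschitz function. On $\mathbb R^N$, $N\ge2$, all continuous $W^{1,p}_{\rm loc}$ constraints meet it if and only if $p\ge 2N-1$.

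**Key words.** Fuzzy multiplier rule, Fréchet subdifferential, Lagrangian, martingale, Sobolev function.

**AMS subject classifications.** 49J52, 90C30, 60G44

## 1. Introduction

Let $C$ be a closed subset of a Banach space $X$ and let $b\in\mathbb R^n$. Let $f_i:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous for $0\le i\le m$ and continuous for $m<i\le n$. We study the problem

$$(\mathfrak P)\qquad\begin{aligned}\text{minimize }&f_0(x)\quad\text{subject to}\\&f_i(x)\le b_i,\quad i=1,\dots,m;\\&f_i(x)=b_i,\quad i=m+1,\dots,n;\\&x\in C.\end{aligned}$$

Local solutions are understood to have finite objective value.

Borwein, Treiman and Zhu [1] found a fuzzy multiplier rule for $(\mathfrak P)$ in reflexive spaces. Ngai and Théra [10, Theorem 3.2] proved it in Asplund spaces, with normalized multipliers that are all nonzero:

$$0\in\sum_{i=0}^n\partial^F(\mu_if_i)(x_i)+N^F(C,x_{n+1})+V.\tag{1.1}$$

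Here the $x_i$ are close to a given local solution and $V$ is any weak\* neighbourhood of $0$. Nghia [11] gave a nondegenerate version, with objective multiplier 1. Pérez-Aros [12] extended the underlying calculus to infinite families. Kruger and Mehlitz [7] obtained coderivative conditions under a relative semicontinuity assumption.

Because (1.1) uses $n+2$ independent points, it can hold through a cancellation that occurs at no single point (Example 3.2). For Lipschitz data, one classically avoids this by subdifferentiating the Lagrangian as a whole; see [2, Theorem 6.1.1] and [9, Section 5.1]. The fuzzy form of that rule is

$$0\in\partial^F\Big(f_0+\sum_{i=1}^n\lambda_if_i+\delta_C\Big)(x)+V.\tag{1.2}$$

It implies (1.1), by Fabian's fuzzy sum rule [5] and normalization.

Our aim is to characterize the systems of real-valued continuous constraints for which (1.2) is a necessary condition, whatever the lower semicontinuous objective and the right-hand side. The answer is condition (M) of Definition 2.2. More generally, under the hypotheses of [10], any continuous subsystem satisfying (M) can be merged with $f_0$ and $C$ at one point. The other constraints, including discontinuous ones, keep their own points, and all multipliers remain nonzero.

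Section 2 obtains approximate minimizers of the Lagrangian from (M). Section 3 proves the multiplier rule and the necessity of (M). Section 4 verifies (M) for classes with no common modulus of continuity and finds the exact Sobolev exponent.

## 2. Random curves and approximate minimizers of the Lagrangian

We write $B_X$ for the closed unit ball and $\delta_C$ for the indicator function of $C$. If $f(x)$ is finite, then $x^*\in\partial^Ff(x)$ means

$$f(x+h)\ge f(x)+\langle x^*,h\rangle-o(\|h\|).$$

Otherwise $\partial^Ff(x)=\emptyset$. We put $N^F(C,x)=\partial^F\delta_C(x)$ and

$$B_f(\bar x,\epsilon)=\{x:\|x-\bar x\|<\epsilon,\ |f(x)-f(\bar x)|<\epsilon\}.$$

The only calculus rule needed in the proofs is the following.

**Proposition 2.1.** (Ngai–Théra [10, Theorem 2.4]) *Let $X$ be Asplund. Let $u_1,\dots,u_k:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with $u_i$ continuous for $i>l$. Let $g:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and nondecreasing in its first $l$ variables. Set $g(u_1,\dots,u_k)=+\infty$ wherever some $u_i$ is infinite, and let $x^*$ be a Fréchet subgradient of this composite at $z$.*

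*Then, for every $\epsilon>0$ and every weak\* neighbourhood $U$ of $0$, there are $x_i\in B_{u_i}(z,\epsilon)$ and a vector $\mu$ within $\epsilon$ of a Fréchet subgradient of $g$ such that $\mu_i>0$ for $i\le l$, $\mu_i\neq0$ for $i>l$, and*

$$x^*\in\sum_{i=1}^k\partial^F(\mu_iu_i)(x_i)+U.$$

Fix $J\subseteq\{1,\dots,n\}$ such that $f_i$ is real-valued and continuous for each $i\in J$. Put $G=(f_i)_{i\in J}$ and

$$Q=\{v\in\mathbb R^J:v_i\le0\ (i\le m),\ v_i=0\ (i>m)\},\qquad\Lambda=\{\lambda\in\mathbb R^J:\lambda_i\ge0\ (i\le m)\}.$$

Thus $\Lambda$ is the polar cone of $Q$.

**Definition 2.2.** A *random curve from $x$* is a process $(\gamma_t)_{t\ge0}$ with $\gamma_0=x$ whose paths are 1-Lipschitz and lie in one finite-dimensional affine subspace of $X$. It is *balanced* if, in the filtration generated by $\gamma$, the process $f_i(\gamma_t)$ is a supermartingale for $i\in J$, $i\le m$, and a martingale for $i\in J$, $i>m$. The pair $(G,C)$ satisfies *condition* (M) *at $x\in C$* if every balanced random curve from $x$ that stays in $C$ satisfies

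$$G(\gamma_t)-G(x)\in Q\quad\text{almost surely, for every }t\ge0.\tag{M}$$

Balance depends only on the law of $\gamma$. It is equivalent to

$$\mathbb E\big[\psi(\gamma)\,(G(\gamma_t)-G(\gamma_s))\big]\in Q\tag{2.1}$$

for all $s<t$ and all bounded continuous $\psi\ge0$ depending only on the path up to time $s$.

For compact $K\subset X$, let $\Omega_K$ be the space of 1-Lipschitz maps $[0,\infty)\to K$, with locally uniform convergence. It is compact and metrizable. So is the set of probability measures on it, with weak convergence.

**Lemma 2.3.** *Let $K$ be a nonempty compact set, $u:K\to\mathbb R$ bounded and lower semicontinuous, $H:K\to\mathbb R^J$ continuous, and $r\in\mathbb R$. Suppose that $\min_K(u+\langle\lambda,H\rangle)\le r$ for all $\lambda$ in a dense subset of $\Lambda$. Then some finitely supported probability $\nu$ on $K$ satisfies*

$$\int u\,d\nu\le r,\qquad\int H\,d\nu\in Q.$$

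*Proof.* Since $H$ is bounded, the hypothesis extends to all of $\Lambda$. The set

$$T=\{(s,H(y)):y\in K,\ u(y)\le s\le\sup u\}$$

is compact, and so is its convex hull. It suffices to show that this hull meets $(-\infty,r]\times Q$. If it does not, strict separation gives $\mu\ge0$ and $\lambda\in\Lambda$ with $\mu(s-r)+\langle\lambda,v\rangle>0$ for all $(s,v)\in T$. By compactness we may increase $\mu$ slightly, so we may take $\mu>0$. Then $\lambda/\mu$ violates the hypothesis. □

The next proof builds a process as a limit of Markov chains, in the manner of Stroock and Varadhan [14].

**Theorem 2.4.** *Let $\bar x\in C$, with $f_0(\bar x)$ finite, be a local minimizer of $f_0$ on $\{x\in C:G(x)-G(\bar x)\in Q\}$. Suppose that $(G,C)$ satisfies* (M) *at $\bar x$. Let $Y$ be a finite-dimensional subspace of $X$, let $D$ be dense in $\Lambda$, and let $c,\epsilon>0$. Then there are $\lambda\in D$ and $z\in C\cap(\bar x+Y)\cap B_{f_0}(\bar x,\epsilon)$ such that $z$ is a local minimizer of*

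$$f_0+\langle\lambda,G\rangle+c\|\cdot-z\|\quad\text{on }C\cap(\bar x+Y).$$

*Proof.* Assume that $f_0(\bar x)=0$ and that no such pair exists. Choose $\rho\in(0,\epsilon/2)$ so that, on $\bar x+2\rho B_X$, the minimality of $\bar x$ holds and $f_0>-\epsilon$. Put

$$K=C\cap(\bar x+Y)\cap(\bar x+2\rho B_X),\qquad\eta=\epsilon/2,\qquad u=\min\{f_0,\eta\}.$$

Let $k$ be an integer so large that $\delta=\rho/k$ satisfies $c\delta\le\eta$.

*Step 1: one random move.* Let $x\in K$ satisfy $\|x-\bar x\|\le\rho$ and $u(x)<\eta$. For $\lambda\in D$, let $z$ minimize $f_0+\langle\lambda,G\rangle+c\|\cdot-x\|$ on the compact set $K_x=K\cap(x+\delta B_X)$.

If $\|z-x\|<\delta$ and $f_0(z)<\epsilon$, the triangle inequality shows that $(\lambda,z)$ is a pair of the excluded kind. Hence either $\|z-x\|=\delta$, or $f_0(z)\ge\epsilon$ and so $u(z)\le f_0(z)-\eta$. In both cases, comparing $z$ with $x$ gives

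$$u(z)+\langle\lambda,G(z)-G(x)\rangle\le u(x)-c\delta.$$

Lemma 2.3 yields a finitely supported probability $\nu_x$ on $K_x$ with

$$\int u\,d\nu_x\le u(x)-c\delta,\qquad\int G\,d\nu_x-G(x)\in Q.\tag{2.2}$$

*Step 2: a chain.* Set $\xi_0=\bar x$. If $j<k$ and $u(\xi_j)<\eta$, draw $\xi_{j+1}$ from $\nu_{\xi_j}$. Otherwise set $\xi_{j+1}=\xi_j$. This chain has finitely many states and stays within distance $\rho$ of $\bar x$.

Let $\pi_k=\mathbb P(u(\xi_k)=\eta)$. States with $u=\eta$ are absorbing, so (2.2) gives

$$\mathbb Eu(\xi_k)\le-c\delta\sum_{j<k}\mathbb P(u(\xi_j)<\eta)\le-c\rho(1-\pi_k).$$

We also have $\mathbb Eu(\xi_k)\ge\eta\pi_k-\mathbb Eu^-(\xi_k)$, where $u^-=\max\{-u,0\}$. Therefore

$$\mathbb Eu^-(\xi_k)\ge\min\{\eta,c\rho\}.\tag{2.3}$$

*Step 3: the limit.* Let $\gamma^k$ interpolate linearly the values $\xi_j$ at the times $j\delta$. Its paths are 1-Lipschitz, lie in a fixed compact ball of $\bar x+Y$, and stay within $\delta$ of $K$. A subsequence therefore converges in law to a random curve $\gamma$ from $\bar x$ that stays in $K$.

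Let $s,t,\psi$ be as in (2.1), and round $s,t$ up to multiples $s_k,t_k$ of $\delta$. By (2.2),

$$\mathbb E\big[\psi(\gamma^k)(G(\gamma^k_{t_k})-G(\gamma^k_{s_k}))\big]\in Q.$$

Since $G$ is uniformly continuous on the compact ball, (2.1) follows in the limit. Thus $\gamma$ is balanced.

By (M) and the minimality of $\bar x$, we have $u(\gamma_\rho)\ge0$ almost surely. But $u^-$ is bounded and upper semicontinuous on $K$, so (2.3) gives $\mathbb Eu^-(\gamma_\rho)\ge\min\{\eta,c\rho\}>0$. This is a contradiction. □

## 3. A Lagrangian optimality condition

For $\lambda\in\Lambda$, write

$$L_\lambda=f_0+\sum_{i\in J}\lambda_if_i+\delta_C,$$

and let $I=\{1,\dots,n\}\setminus J$. The main result consists of the following rule and its converse, Theorem 3.3.

**Theorem 3.1.** *Let $X$ be Asplund and let $\bar x$ be a local solution of $(\mathfrak P)$. Suppose that the $f_i$, $i\in J$, are real-valued and continuous, and that $(G,C)$ satisfies* (M) *at $\bar x$. Then, for every $\epsilon>0$ and every weak\* neighbourhood $V$ of $0$, there exist $x_i\in B_{f_i}(\bar x,\epsilon)$, $i\in\{0\}\cup I$, and multipliers*

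$$\lambda_i>0\quad(1\le i\le m),\qquad\lambda_i\ne0\quad(m<i\le n)$$

*such that*

$$0\in\partial^F\Big(f_0+\sum_{i\in J}\lambda_if_i+\delta_C\Big)(x_0)+\sum_{i\in I}\partial^F(\lambda_if_i)(x_i)+V.\tag{3.1}$$

*Moreover, $(\lambda_i)_{i\in J}$ can be taken in any prescribed dense subset of $\Lambda$.*

*Proof.* Choose a finite-dimensional subspace $Y$ and $c>0$ such that

$$U=\{x^*:\|x^*|_Y\|\le c\}\quad\text{satisfies}\quad5U\subseteq V.$$

Delete from the prescribed dense set all vectors with a zero coordinate. The remaining set $D$ is still dense in $\Lambda$. Let $S$ be the closed set defined by

$$f_i(x)\le f_i(\bar x)\quad(i\in I,\ i\le m),\qquad f_i(x)=f_i(\bar x)\quad(i\in I,\ i>m).$$

Condition (M) passes from $C$ to $C\cap S$. Apply Theorem 2.4 on $C\cap S$ with a small tolerance, obtaining $\lambda\in D$ and $z$. Since $z\in S$ and the $f_i$ are lower semicontinuous, we may arrange that $z\in B_{f_i}(\bar x,\epsilon/2)$ for all $i\in\{0\}\cup I$.

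Put $h=\delta_{\bar x+Y}+c\|\cdot-z\|$. Every Fréchet subgradient of $h$ lies in $U$. Define $g(s,s',(\alpha_i)_{i\in I})=s+s'$ if $\alpha_i\le f_i(\bar x)$ for $i\le m$ and $\alpha_i=f_i(\bar x)$ for $i>m$, and let $g=+\infty$ otherwise. Then $g(L_\lambda,h,(f_i)_{i\in I})$ has a local minimum at $z$.

The first two coordinates of every Fréchet subgradient of $g$ equal 1. Proposition 2.1, with a tolerance $\epsilon'\le1/2$, therefore gives $\mu,\mu'\in[1/2,3/2]$ and multipliers $\mu_i$, $i\in I$, of the required signs such that

$$0\in\mu\,\partial^FL_\lambda(x_0)+\mu'U+\sum_{i\in I}\partial^F(\mu_if_i)(x_i)+U.$$

Here $x_0\in B_{L_\lambda}(z,\epsilon')$ and $x_i\in B_{f_i}(z,\epsilon')$. The vector $\lambda$ is already fixed and $G$ is continuous. Hence, for small $\epsilon'$, we have $x_i\in B_{f_i}(\bar x,\epsilon)$ for all $i\in\{0\}\cup I$. Divide by $\mu$ and put $\lambda_i=\mu_i/\mu$ for $i\in I$. The error lies in $5U\subseteq V$. □

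For $J=\emptyset$, condition (M) is void, and the fuzzy sum rule turns (3.1) into the rule of [10]. For $J\ne\emptyset$ the conclusion can be strictly stronger.

**Example 3.2.** In the Euclidean plane, minimize $f_0(z)=z_1|z|^{-5/6}$ subject to $f_1(z)=z_2|z|^{-5/6}=0$, where both functions vanish at $0$. The origin is not a local solution. However,

$$\nabla f_0(2t,t)+\nabla f_1(t,2t)=0\quad\text{for all }t>0.$$

So the origin satisfies (1.1) and its nondegenerate version, even with zero error.

The function $f_0+\lambda f_1$ has no Fréchet subgradient at $0$, and elsewhere its gradient has norm at least $|z|^{-5/6}/6$. Since $f_1$ is semialgebraic, (M) holds by Theorem 4.1 below. Thus Theorem 3.1 rejects the origin.

We now show that (M) cannot be weakened. The objective used for this is the value function of a stochastic control problem, treated by the compactness method of [3].

**Theorem 3.3.** *Let $X$ be Asplund, $C$ closed, $f_1,\dots,f_n:X\to\mathbb R$ continuous, and $J=\{1,\dots,n\}$. The following are equivalent.*

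*(a) The pair $(G,C)$ satisfies* (M) *at every point of $C$.*

*(b) For every lower semicontinuous $f_0$, every $b$, every local solution $\bar x$ of $(\mathfrak P)$, every $\epsilon>0$ and every weak\* neighbourhood $V$ of $0$, there are $\lambda\in\Lambda$ and $x\in B_{f_0}(\bar x,\epsilon)$ with $0\in\partial^FL_\lambda(x)+V$.*

*Proof.* Theorem 3.1 shows that (a) implies (b). Suppose that (M) fails at $x^\circ$, and put

$$\Delta(x)=\operatorname{dist}(G(x)-G(x^\circ),Q).$$

There are a balanced random curve in $C$ from $x^\circ$ and a time $T$ such that $\mathbb E\Delta(\gamma_T)>0$. Stopped at $T$, this curve stays in a compact set $K\subseteq C\cap(x^\circ+Y)$, where $Y$ is finite-dimensional.

For $x\in K$, let $\mathcal P(x)$ be the set of laws on $\Omega_K$ of balanced random curves from $x$. It contains the law of the constant path. By (2.1), the set $\{(x,P):x\in K,\ P\in\mathcal P(x)\}$ is compact. Consequently, the minimum

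$$f_0(x)=\min_{P\in\mathcal P(x)}\mathbb E_P\Big[-\int_0^\infty e^{-t}\Delta(\gamma_t)\,dt\Big]$$

is attained, and $f_0$ is bounded and lower semicontinuous on $K$. Set $f_0=+\infty$ outside $K$.

Since $f_0(x^\circ)<0=\Delta(x^\circ)$, the function $f_0+\Delta$ attains a negative minimum $-2a$ at some $\bar x\in K$. Take $b=G(\bar x)$. If $G(x)-b\in Q$, then $\Delta(x)\le\Delta(\bar x)$ because $Q$ is a convex cone, and hence $f_0(x)\ge f_0(\bar x)$. Thus $\bar x$ solves $(\mathfrak P)$. Choose $\epsilon>0$ such that $f_0+\Delta\le-a$ on $B_{f_0}(\bar x,\epsilon)$.

Fix $x$ in this set, an optimal $P\in\mathcal P(x)$, and $t>0$. For almost every $y$, the conditional law of $(\gamma_{t+s})_{s\ge0}$ given $\gamma_t=y$ belongs to $\mathcal P(y)$. Indeed, countably many of the conditions (2.1) suffice to express balance, and for the shifted curve each test function may be multiplied by a nonnegative function of $\gamma_t$. It follows that

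$$f_0(x)\ge-\mathbb E\int_0^te^{-s}\Delta(\gamma_s)\,ds+e^{-t}\,\mathbb Ef_0(\gamma_t).$$

As $t\downarrow0$, this gives

$$\mathbb Ef_0(\gamma_t)\le f_0(x)+t\,(f_0+\Delta)(x)+o(t)\le f_0(x)-at+o(t).$$

Since $\gamma$ is balanced, $\mathbb EL_\lambda(\gamma_t)\le L_\lambda(x)-at+o(t)$ for every $\lambda\in\Lambda$.

Now let $x^*\in\partial^FL_\lambda(x)$. Since $\gamma_t-x\in Y\cap tB_X$,

$$\mathbb EL_\lambda(\gamma_t)\ge L_\lambda(x)-t\|x^*|_Y\|-o(t).$$

Hence $\|x^*|_Y\|\ge a$, and (b) fails for $V=\{x^*:\|x^*|_Y\|<a\}$. □

## 4. Constraints that satisfy the criterion

Call a continuous $f:X\to\mathbb R$ *inert* if $f(\gamma_t)\le f(\gamma_0)$ almost surely, for all $t$, whenever $\gamma$ is a random curve and $f(\gamma_t)$ is a supermartingale. A martingale that never exceeds its initial value is constant. So if all $f_i$, $i\in J$, are inert, then (M) holds at every point of every closed set $C$. In particular, constraints of the different types below may be combined.

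**Theorem 4.1.** *A continuous function $f:X\to\mathbb R$ is inert in each of the following cases.*

*(i) Every finite-dimensional affine subspace of $X$ is a union of sets $P_0,P_1,\dots$ such that $f(P_0)$ is Lebesgue null and $f|_{P_k}$ is $\frac12$-Hölder for each $k\ge1$.*

*(ii) $f=\varphi\circ h$, where $h:X\to\mathbb R$ is locally Lipschitz and $\varphi:\mathbb R\to\mathbb R$ is continuous.*

Case (i) includes every continuous function that is semialgebraic on each finite-dimensional affine subspace. Indeed, such a subspace splits into finitely many $C^1$ manifolds on which $f$ is $C^1$.

*Proof.* (i) We may assume that $P_k$ is closed for $k\ge1$. Augment the filtration in the usual way. The Doob–Meyer decomposition [6, Section 1.4] gives

$$f(\gamma_t)=f(\gamma_0)+R_t-A_t,$$

where $R$ is a continuous martingale, $A$ is continuous and nondecreasing, and $R_0=A_0=0$. It suffices to show that the quadratic variation $\langle R\rangle$ vanishes.

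By the Dambis–Dubins–Schwarz theorem [13, Chapter V], $R_t=W_{\langle R\rangle_t}$ for a Brownian motion $W$ on an enlarged probability space. For $s<\langle R\rangle_\infty$, put $\tau_s=\inf\{t:\langle R\rangle_t>s\}$. Then

$$W_s=f(\gamma_{\tau_s})-f(\gamma_0)+A_{\tau_s}.\tag{4.1}$$

By the occupation times formula [13, Chapter VI], $d\langle R\rangle$ gives no mass to the times at which $f(\gamma_t)$ lies in a fixed null set. Hence, almost surely, $\gamma_{\tau_s}\notin P_0$ for almost every $s<\langle R\rangle_\infty$.

For $s\ge0$ and a positive integer $H$, let

$$T_{s,H}=\{t>0:|W_{s+t}-W_s|\le H\sqrt t\}.$$

The expected relative measure of this set in any interval $(0,r)$ is $\mathbb P(|W_1|\le H)<1$. By Fatou's lemma, the event that it has right density 1 at $0$ has probability less than 1. By Blumenthal's zero–one law, that probability is 0. Fubini's theorem now shows that, almost surely, for almost every $s$, no $T_{s,H}$ has right density 1 at $0$.

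Fix an outcome with these properties and suppose that $\langle R\rangle_\infty>0$. For some $k\ge1$, the set $S=\{s:\gamma_{\tau_s}\in P_k\}$ has positive measure. Almost every $s\in S$ is a density point of $S$ at which the monotone functions $\tau$ and $A\circ\tau$ have finite derivatives. At such a point, (4.1) gives

$$|W_{s+t}-W_s|=O(\sqrt t)\quad\text{as }t\downarrow0,\ s+t\in S.$$

So some $T_{s,H}$ has right density 1 at $0$, a contradiction.

(ii) Fix $T>0$ and put $\zeta_t=h(\gamma_t)$. The variation of $\zeta$ on $[0,T]$ is bounded by a deterministic constant $\kappa$. Suppose that $\mathbb P(\varphi(\zeta_T)>\varphi(\zeta_0))>0$. Then some rational $z$ with $\varphi(z)>\varphi(\zeta_0)$ is reached by time $T$ with probability $\theta>0$. By symmetry, assume $z>\zeta_0$.

Let $y_0=\varphi(\zeta_0)<y_1<y_2=\varphi(z)$. For $y\in[y_0,y_1]$, let $a(y)$ be the last point of $[\zeta_0,z]$ at which $\varphi=y$. The function $a$ is strictly increasing, and $\varphi\ge y$ on $[a(y),z]$.

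For $y<y'$ in $[y_0,y_1]$, let $U(y,y')$ count the upcrossings of $[a(y),a(y')]$ by $\zeta$ up to time $T$. From the completion of each upcrossing, follow $\zeta$ until it reaches $a(y)$ or $z$, or until time $T$. During this period the supermartingale $\varphi(\zeta)-y$ is nonnegative and starts at $y'-y$. By optional stopping, the conditional probability of reaching $z$ is at most $(y'-y)/(y_2-y_1)$. The first visit to $z$ occurs in one of these periods, so

$$\theta(y_2-y_1)\le(y'-y)\,\mathbb EU(y,y').$$

Divide $[y_0,y_1]$ into $k$ equal intervals $[y,y']$. The intervals $[a(y),a(y')]$ do not overlap, whence

$$\kappa\ge\sum(a(y')-a(y))\,\mathbb EU(y,y')\ge k\,\theta\,\frac{y_2-y_1}{y_1-y_0}\,(a(y_1)-a(y_0)).$$

This is false for large $k$. □

For Sobolev constraints the criterion leads to a sharp exponent. The covering argument below is modelled on the proof of Luzin's property (N) for supercritical Sobolev maps [8]. The counterexample joins points of a Cantor set by arcs, as in Whitney's example [15].

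**Theorem 4.2.** *Let $X=\mathbb R^N$ with $N\ge2$.*

*(i) If $p\ge2N-1$, every continuous function in $W^{1,p}_{\rm loc}$ is inert. Hence (1.2) holds for all finite systems of such constraints.*

*(ii) If $1\le p<2N-1$, there is a continuous $w\in W^{1,p}_{\rm loc}$ for which assertion (b) of Theorem 3.3 fails with $C=X$, both for the single constraint $w=0$ and for $w\le0$.*

*Proof of (i).* It suffices to take $p=2N-1$, which exceeds $N$. For $k\ge1$, let

$$P_k=\{x:|x|\le k,\ |f(y)-f(x)|\le k|y-x|^{1/2}\text{ for all }|y|\le k+1\},$$

and let $P_0$ be the complement of their union. Since $f$ is differentiable almost everywhere [4, Chapter 6], $P_0$ is null.

Each $x\in P_0$ is the centre of arbitrarily small balls $B$, of radius $r$, with $\operatorname{osc}_Bf\ge\sqrt r$. For such a ball, Morrey's inequality gives

$$(\operatorname{osc}_Bf)^p\le c\,r^{N-1}\int_B|\nabla f|^p\le c\,(\operatorname{osc}_Bf)^{p-1}\int_B|\nabla f|^p.$$

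So the interval $f(B)$ has length at most $c\int_B|\nabla f|^p$.

Enclose a bounded part of $P_0$ in a bounded open set $O$ of small measure. By Besicovitch's theorem, this part is covered by countably many such balls contained in $O$, with bounded overlap. Its image therefore has outer measure at most $c'\int_O|\nabla f|^p$, which can be made arbitrarily small. Thus $f(P_0)$ is null, and Theorem 4.1(i) applies.

*Proof of (ii).* We use the maximum norm and identify $\mathbb R^2$ with the plane of the first two coordinates. Since $p+1<2N$, there is an even integer $\beta=2r$ with

$$(\beta+1)(3\beta)^p(3\beta^2)^{-N}<1.\tag{4.2}$$

Put $q=1/(3\beta^2)$, and define $\alpha\in(0,\frac12)$ by $q^\alpha=1/\beta$. Constants denoted by $c$ may depend on $\beta$.

*Step 1: a Cantor set.* For a sequence $y=(y_k)_{k\ge1}$ with terms in $\{-r,\dots,r\}$, set

$$e(y)=\sum_ky_kq^k,\qquad w(y)=\sum_ky_k\beta^{-k},$$

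$$v_k(y)=\sum_{j>k}y_j\beta^{-j},\qquad g(y)=\sum_{k\ge1}3^{-k}v_k(y)^2.$$

Since $r\sum_{j>k}q^j\le q^k/11$, the map $e$ preserves lexicographic order. Sequences that agree through position $k$ have images within $q^k$. Sequences that first differ at position $k$ have images at least $q^k/2$ apart. Identify $y$ with the diagonal point $(e(y),e(y))$, and call the set of these points $Z$. On $Z$, the function $g$ is continuous, $w$ is $\alpha$-Hölder, and $|w|\le1$.

*Step 2: arcs.* A *carry of order $k$ and sign $\sigma=\pm1$* is a pair

$$y=(y_1,\dots,y_k,\sigma r,\sigma r,\dots),$$

$$y'=(y_1,\dots,y_{k-1},y_k+\sigma,\sigma(1-r),\sigma(1-r),\dots),$$

where $y_k\ne\sigma r$. Direct summation gives

$$w(y')=w(y),\qquad|e(y')-e(y)|\le q^k,\qquad g(y)-g(y')=\frac1{\beta-1}\sum_{j\ge k}q^j\ge\frac{q^k}\beta.\tag{4.3}$$

With $s=e(y)$ and $s'=e(y')$, attach to the carry the polygonal arc $(s,s)\to(s,s')\to(s',s')$. Let $\Sigma$ be the union of $Z$ and all these arcs. It is compact, since there are finitely many arcs of each order and their diameters tend to zero.

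The intervals $[s,s']$ of positive carries are pairwise nested or nonoverlapping. Indeed, a sequence strictly between the two members of a positive carry of order $k$ has a digit $-r$ after position $k$. No member of a positive carry of order at most $k$ has such a digit. The same holds for negative carries, by symmetry.

Regard points of $Z$ as degenerate arcs. We claim that if $z\in\Gamma$ and $\hat z\in\hat\Gamma$, and $\delta=\|z-\hat z\|$, then

$$\text{some endpoint of }\Gamma\text{ is within }3\delta\text{ of some endpoint of }\hat\Gamma.\tag{4.4}$$

Both coordinates of $z$ lie between $s$ and $s'$, and either $z_1=s$ or $z_2=s'$. The same holds for $\hat z$. If $(z_2-z_1)(\hat z_2-\hat z_1)\le0$, then $|z_2-z_1|\le2\delta$, and (4.4) follows. Otherwise we may assume that both carries are positive. If their intervals do not overlap, the gap between them is at most $\delta$. If, say, $[s,s']\subseteq[\hat s,\hat s']$, then $\hat z_1=\hat s$ implies $s-\hat s\le\delta$, while $\hat z_2=\hat s'$ implies $\hat s'-s'\le\delta$. This proves (4.4).

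Extend $w$ as a constant along each arc. By (4.3) and (4.4), it is well defined and $\alpha$-Hölder on $\Sigma$.

Write $d(z)=\operatorname{dist}(z,Z)$. We also have

$$w(z)=w(\hat z)\quad\text{if }z,\hat z\in\Sigma\text{ and }\|z-\hat z\|<q\,d(z)/12.\tag{4.5}$$

To see this, let $k$ be the larger order of two arcs containing $z$ and $\hat z$. Both points are at distance at least $d(z)/2$ from $Z$, so $q^k\ge d(z)/2$. The sequences coding the endpoints are constant after position $k$. Distinct endpoints are therefore at least $q^{k+1}/2\ge q\,d(z)/4$ apart. By (4.4), the arcs share an endpoint, which proves (4.5).

*Step 3: a Sobolev extension.* Let $\varrho(z,\hat z)$ be the infimum of the line integral of $d^{\alpha-1}$ over rectifiable paths in $\mathbb R^N$ from $z$ to $\hat z$. For $\delta=\|z-\hat z\|>0$,

$$\delta\,(d(z)+\delta)^{\alpha-1}\le\varrho(z,\hat z)\le c\,\delta^\alpha.\tag{4.6}$$

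The lower bound comes from the initial piece of length $\delta$ of any path. For the upper bound, use $d(x)\ge|x_1-x_2|/2$ and assume by symmetry that $z_1\ge z_2$. Translate both points by $2\delta(1,-1,0,\dots,0)$ and join the translates. The three segments cost at most $(4/\alpha+1)\delta^\alpha$ in total.

Hölder continuity, (4.5) and (4.6) give $|w(z)-w(\hat z)|\le c\,\varrho(z,\hat z)$ on $\Sigma$. Extend $w$ to $\mathbb R^N$ by

$$w(z)=\inf_{\hat z\in\Sigma}\,[w(\hat z)+c\,\varrho(z,\hat z)].$$

The extension is $\alpha$-Hölder. Outside $Z$ it is locally Lipschitz, with $|\nabla w|\le c\,d^{\alpha-1}$.

The set $Z$ is covered by $(\beta+1)^k$ balls of radius $q^k$. Since $q^{\alpha-1}=3\beta$, inequality (4.2) gives

$$\int_{\{d<1\}}|\nabla w|^p\le c\sum_{k\ge0}\big[(\beta+1)q^N(3\beta)^p\big]^k<\infty.$$

Moreover $(\beta+1)q<1$, so almost every line parallel to a coordinate axis misses $Z$. On those lines $w$ is locally absolutely continuous. Hence $w\in W^{1,p}_{\rm loc}$.

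*Step 4: the objective.* Interpolate $g$ affinely in arclength along each arc. The graphs of these interpolants, together with the graph of $g$ on $Z$, form a compact set. For $z\in\Sigma$, let $g(z)$ be the lowest value of this set above $z$. Then $g$ is nonnegative, lower semicontinuous, and unchanged on $Z$. Put

$$f_0=g-w^2-w\quad\text{on }\Sigma,\qquad f_0=+\infty\quad\text{elsewhere}.$$

We have $f_0(0)=w(0)=0$, and $f_0\ge0$ wherever $w\le0$. So $0$ solves both problems in (ii).

Fix $\lambda\in\mathbb R$ and let $L=f_0+\lambda w$. Let $z\in\Sigma$ be different from the two points $\pm(r,r,\dots)$ of $Z$, which are nonzero. It remains to show that

$$\|x^*\|\ge\frac1{2\beta}\quad\text{for every }x^*\in\partial^FL(z).\tag{4.7}$$

Suppose first that $z\notin Z$, or that $z$ is the first member of a carry. Move forward along an arc that realizes $g(z)$. By (4.3), $w$ stays constant and $g$ falls below $g(z)$ at rate at least $1/(2\beta)$. This gives (4.7).

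Otherwise $z$ is a sequence $y$ that is neither eventually $r$ nor eventually $-r$. For infinitely many $k$ we then have $(y_{k+1},y_{k+2})\ne\pm(r,r)$, and hence

$$|v_k(y)|\le\frac{r\beta^{-k}}{\beta-1}-t_k,\qquad t_k=\beta^{-k-2}.$$

Since $2r\ge\beta-1$, every number of modulus at most $r\beta^{-k}/(\beta-1)$ is a value of $v_k$. So there are sequences $y^\pm$, agreeing with $y$ through position $k$, with $w(y^\pm)=w(y)\pm t_k$. They lie within $q^k$ of $y$, and $v_j(y^\pm)=v_j(y)\pm t_k$ for $j\le k$. Consequently,

$$\frac{L(y^+)+L(y^-)}2-L(y)\le\Big(\sum_{j=1}^k3^{-j}-1\Big)t_k^2+\sum_{j>k}q^j\le-\frac{t_k^2}2+q^k.$$

As $t_k^2/q^k=3^k\beta^{-4}\to\infty$, the set $\partial^FL(y)$ is empty. This proves (4.7). □

By taking $\beta$ large, the Hölder exponent of $w$ can be made arbitrarily close to $\frac12$. The functions in Theorem 4.2(i) are in general Hölder only with exponent $(N-1)/(2N-1)$, and those in Theorem 4.1 obey no common modulus. So the modulus of continuity alone does not decide whether a given constraint system admits the rule (1.2), whereas condition (M) does.
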